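# Computational Limits of Energy-Efficient Scheduling for Wireless Powered Mobile Edge Computing Networks with Finite Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Wireless Powered Mobile Edge Computing (WPMEC), access points (APs) take turns charging wireless devices (WDs). We determine how close a scheduler with polynomial running time and polynomial convergence time can come to the optimal one. The results are worst-case over channel gains and assume NP ≠ RP. Suppose each battery holds $b\ge1$ maximal single-slot harvests. Then no such scheduler can guarantee more than a fraction $1-1/W(b)$ of a feasible load, where $W(b)=\sum_{l=0}^{\lfloor b\rfloor}(l-b)^le^{b-l}/l!$. For known finite-state fading, independent random AP selection approaches this fraction as the per-slot consumption of the WDs becomes small. The minimum energy is NP-hard to approximate within any constant factor. For static channels, we also find the exact threshold for local computing without a frequency limit, and the exact energy–backlog curve for linear rates with small constant arrivals and transmit-power headroom. On that curve, relative excess energy $1/V$ forces a backlog of about $V/2$ per WD, even on deterministic networks whose optimal schedule leaves no data waiting.

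## I. Introduction

Small Internet of Things devices have little stored energy and little computing power. WPMEC addresses both shortages: APs charge the WDs by wireless power transfer (WPT), and the WDs use this energy to compute locally or to offload data. When only one AP broadcasts at a time, the order of the broadcasts matters. Charges that arrive close together overflow a battery, and long gaps empty it.

He *et al.* [1] formulated this problem for many APs and WDs. They state that a polynomial-time Lyapunov algorithm comes within $\mathcal O(1/V)$ of the minimum energy with backlog $\mathcal O(V)$, and that place-holder bits reduce the backlog to $\mathcal O(\log^2V)$. With fixed batteries and bounded gains, this cannot hold for all $V$. For large $V$, every WPT coefficient in [1, Sec. IV-C] is positive, so no AP ever broadcasts.

In this paper, we ask what any efficient algorithm can achieve in that model. The benchmark is the optimal policy with the same batteries, so the losses we prove are caused by computation alone. Our contributions are the following, with all impossibility statements assuming NP ≠ RP.

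- **Throughput.** No efficient scheduler guarantees more than a fraction $\rho(b)=1-1/W(b)$ of a feasible load, whatever energy it spends. We give an algorithm that uses at most the optimal energy and approaches this fraction when per-slot consumption is small. It handles known finite-state fading, half-duplex APs and contention for offloading.
- **Energy.** The optimal value of the problem in [1] is NP-hard to approximate within any constant factor, even on strictly feasible instances.
- **Local computing.** With static channels, cubic CPU energy, no offloading and no frequency limit, the exact threshold is an explicit integral $\rho_L(b)<1$. In particular, $\rho_L(1)=\Gamma(5/3)$.
- **Latency.** With static channels, linear rates, small constant arrivals and power headroom, we find the optimal energy–backlog curve of efficient schedulers. Among per-WD bounds that are uniform in the network size, $\mathcal O(V)$ cannot be improved, by place-holders or otherwise.

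Section II reviews related work, and Section III gives the model. Section IV presents the algorithms, and Section V proves the lower bounds. Section VI evaluates the formulas, and Section VII concludes.

## II. Related Work

The classical energy–delay bounds [2], [3] come from random traffic and channels, and they apply to the optimal policy itself. Huang and Neely [4] obtained $\mathcal O(\log^2V)$ backlog with place-holders for discrete action sets, assuming a unique Lagrange multiplier and allowing a small fraction of packet drops. For energy harvesting with battery size $b$, utility gaps of order $1/b$ for networks [5] and $(\log b)^2/b^2$ for a single node [6] are achievable. For multi-AP WPMEC with binary offloading, the single-slot problem is NP-hard [7]. To our knowledge, no approximation threshold was known for the long-run problem.

Repeated charging is also a form of perpetual scheduling. Cohen *et al.* [8] showed that memoryless schedules of subset tests are within a factor two of the NP-hard optimum. Independent rounding is also used for recharging bandits [9]. Recent work gives NP-hardness and an approximation scheme for pinwheel scheduling [10], and tight logarithmic height bounds for general set systems [11]. In these models one service resets the state, which corresponds to $b=1$.

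The closest lower bounds concern one-shot coverage. They are Feige's threshold $1-1/e$ [12] and its extension to concave rewards by Barman, Fawzi and Fermé [13], where a Poisson variable determines the ratio. We use their partition gadget and the idea of a Poisson comparison. We also hide a constraint-graph vertex among random ones, an idea from [14], [15]. A battery depends on the timing of its charges, and a schedule may reuse APs and vary their power. The new step is a comparison with an entire Poisson process that covers all these choices.

## III. System Model and Problem Formulation

We use the model of [1] with slots of unit length.

### A. Network Model

There are $N$ WDs and $M$ APs. The channel state $s(t)$ fixes the downlink and uplink gains $h^D_{ij},h^U_{ij}\ge0$ and is observed at the start of slot $t$. It is i.i.d. over a finite list, which is given in the input with its probabilities. The channels are *static* if the list has one entry.

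### B. Wireless Power Transfer and Energy Harvesting Model

In each slot at most one AP $j$ broadcasts, with power $P\le P^T_j$ for a time $\tau\le1$. WD $i$ harvests $H_i(t)=h^D_{ij}P\tau$ and consumes $C_i(t)\le B_i(t)$. We measure each WD's energy in a unit of its own and assume that its battery holds $b\ge1$ units and that $H_i(t)\le1$. Batteries start full, and

$$B_i(t+1)=\min\{B_i(t)-C_i(t)+H_i(t),\,b\}.$$

Unrolling this recursion shows that a consumption sequence is admissible exactly when

$$\sum_{t=t_1}^{t_2}C_i(t)\le b+\sum_{t=t_1}^{t_2-1}H_i(t)\qquad\text{for all }t_1\le t_2.\tag{1}$$

### C. Computation Scheduling Model

At frequency $f\le f_i^{\max}$, WD $i$ processes $f/\phi_i$ bits with energy $\kappa_if^3$. It may also offload to one AP $j$ with power $P\le P^O_i$ for a time $\tau$. This uses energy $P\tau$ and sends $\tau R_{ij}(P)$ bits, where $R_{ij}(P)=\beta_i\ln(1+h^U_{ij}P)$. The AP spends $\eta\phi_i$ on each such bit. At each AP, the broadcasting and offloading times sum to at most one.

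Let $D_i(t)$ be the total service and $A_i(t)$ the i.i.d. arrivals, with mean $\lambda_i>0$. Queues start empty, and

$$Q_i(t+1)=[Q_i(t)-D_i(t)]^++A_i(t).$$

### D. Problem Formulation

Let $E(t)$ be the total energy spent by the APs. A bar denotes an average over the first $T$ slots. A network is *feasible* if some policy keeps $\limsup_T\mathbb E\bar Q_i$ finite for all $i$. Let $E^*$ be the infimum of $\limsup_T\mathbb E\bar E$ over such policies, with no limit on computation.

A scheduler receives the network and the horizon $T$, and may be randomized. It is *efficient* if:

1. its running time is polynomial in the input length and $T$; and
2. its guarantees hold for all $T\ge T_0$, where $T_0$ is polynomial in the input length.

The second condition excludes hiding an exhaustive search in an exponentially long transient. A scheduler *serves a fraction* $\alpha$ on a class if $\mathbb E\bar D_i\ge\alpha\lambda_i$ for every WD of every feasible network in the class.

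We study three classes. The parameters $b\ge1$, $\gamma\in(0,1]$ and $\delta>0$ are fixed rationals.

- **General networks** follow the model above, with $\kappa_i(f_i^{\max})^3+P_i^O\le\gamma$.
- **Local networks** have static channels, no offloading and no frequency limit.
- **Linear networks** have static channels, constant arrivals $\lambda_i\le\gamma$, and $D_i=C_i$, limited only by the battery. Only broadcast energy is counted. This is the low-SNR limit of offloading without contention. Here $E^*$ refers to the nominal powers $P^T_j$, which the scheduler may exceed.

## IV. A Randomized Algorithm for Wireless Power Transfer and Computation Scheduling

### A. Lyapunov Function

We replace the quadratic Lyapunov function by the integrated scale function of a dam with Poisson input [16]. For $c>0$, set $W_c(z)=0$ for $z<0$, and define

$$W_c(z)=\sum_{l=0}^{\lfloor z\rfloor}\frac{((l-z)/c)^l}{l!}e^{(z-l)/c}\quad(z\ge0),\qquad \Phi_c(z)=\int_{-\infty}^zW_c.$$

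Write $W=W_1$ and $\Phi=\Phi_1$. The thresholds are

$$\Lambda(c)=c\Big(1-\frac1{W_c(b)}\Big),\qquad\rho(b)=\Lambda(1),\qquad\rho_L(b)=\frac29\int_0^\infty\Lambda(c)\,c^{-5/3}\,dc.$$

The last definition comes from the identity

$$x^{1/3}=\frac29\int_0^\infty\min\{x,c\}\,c^{-5/3}\,dc.\tag{2}$$

**Lemma 1.** *The function $W_c$ is increasing on $[0,\infty)$, and $W'\le e$ there. For $z\ge0$ and $H\in[0,1]$,*

$$\Phi_c(z-H)\le\Phi_c(z)-cH\,(W_c(z)-1),\tag{3}$$

*with equality at $H=1$. Moreover, $\Lambda(c)<\min\{c,1\}$, so $\rho_L(b)<1$.*

*Proof.* The function $W_c$ is continuous on $[0,\infty)$, with $W_c(0)=1$. Termwise differentiation gives $cW_c'(z)=W_c(z)-W_c(z-1)$. Hence $W_c(z)=e^{z/c}$ on $[0,1]$, and $cW_c'(z)=\int_{z-1}^zW_c'$ for $z>1$. The derivative can therefore have no first zero. For $c=1$ it is an average of earlier values, so it stays at most $e$.

Integration gives $c(W_c(z)-1)=\Phi_c(z)-\Phi_c(z-1)$. Convexity of $\Phi_c$ then yields (3). The same identity gives $c(W_c(b)-1)<W_c(b)$, that is, $\Lambda(c)<1$. The bound on $\rho_L$ follows from (2). ∎

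### B. Algorithm Design

We first relax the battery constraints to their averages. For each channel state, choose frequencies $f_i$ and powers $P_{ij}$ within their limits. Also choose a nonnegative matrix $(a_{ij})$, with $0\le i\le N$ and $1\le j\le M$, whose row and column sums are at most one. Row $0$ represents the broadcast. With expectations over the state, solve

$$
\begin{aligned}
\min\quad&\mathbb E\Big[\sum_ja_{0j}P^T_j+\eta\sum_{i\ge1,\,j}\phi_ia_{ij}R_{ij}(P_{ij})\Big]\\
\text{s.t.}\quad&\mathbb E\Big[f_i/\phi_i+\sum_ja_{ij}R_{ij}(P_{ij})\Big]\ge\lambda_i,\\
&m_i:=\mathbb E\Big[\kappa_if_i^3+\sum_ja_{ij}P_{ij}\Big]\le\mathbb E\Big[\sum_ja_{0j}h^D_{ij}P^T_j\Big].
\end{aligned}\tag{4}
$$

The value of (4) is at most $E^*$. To see this, take subsequential limits of the state-conditional averages of a stabilizing policy. Let $a_{ij}$ be the mean offloading time, $a_{0j}P^T_j$ the mean radiated energy, and $f_i$ the mean frequency. Let $P_{ij}$ be the least power that sends the mean offloaded data in time $a_{ij}$. Service and cost are preserved, and by convexity consumption does not increase.

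Problem (4) is convex in $a_{ij}$, $a_{ij}R_{ij}(P_{ij})$ and $f_i$. Rounding powers and frequencies down to geometric grids gives a linear program of polynomial size. Thus a solution for the load $(1-\delta)\lambda_i$, of cost at most $E^*$, can be found in polynomial time.

For local and linear networks, only row $0$ and the last constraint remain, with $m_i=\kappa_i(\phi_i\lambda_i)^3$ and $m_i=\lambda_i$, respectively. These linear programs are solved exactly.

> **Algorithm 1.** Solve (4). In each slot:
> 1. Observe the channel state and independently draw a matching with marginals $a_{ij}$, using the Birkhoff–von Neumann decomposition.
> 2. The AP matched to row $0$, if any, broadcasts at full power for the whole slot.
> 3. A WD with $B_i(t)\ge\gamma$ computes at frequency $f_i$. If it is matched to AP $j$, it also offloads at power $P_{ij}$ for the whole slot. All other WDs idle.

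### C. Performance Analysis

In the proofs we fix a WD and drop its index.

**Theorem 1.** *On general networks, Algorithm 1 has $\mathbb E\bar E\le E^*$ and serves a fraction*

$$1-\frac{1+2\gamma}{W(b-\gamma)}-\delta.$$

*Proof.* Let $Z=b-B$, and let $C$ be the consumption prescribed when the WD is active. The pair $(H,C)$ is independent of $Z$, and $0<m=\mathbb EC\le\mathbb EH$. In an active slot, Lemma 1 gives

$$\Phi(Z+C-H)-\Phi(Z)\le CW(Z)+\tfrac e2C^2-H(W(Z)-1).$$

The conditional mean of the right side is at most $m(1+2\gamma)$. In an idle slot $Z>b-\gamma$, so the drift of $\Phi(Z)$ is at most $m(1-W(b-\gamma))$. In both cases the drift is at most

$$m\big(1+2\gamma-W(b-\gamma)\mathbf 1\{\text{idle}\}\big).$$

Since $\Phi\ge0=\Phi(Z(0))$, the expected fraction of idle slots is at most $(1+2\gamma)/W(b-\gamma)$ for every $T$. Idling is independent of the current state and matching, which gives the service bound. Idling cannot increase the APs' energy. ∎

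**Theorem 2.** *On local networks, an efficient scheduler has $\mathbb E\bar E\le E^*$ and serves a fraction $\rho_L(b)$.*

*Proof.* Draw all $T$ broadcasts in advance, as in Algorithm 1. Each WD then uses offline water-filling, as in [17]. Starting from zero, it raises all unfrozen $C(t)$ at the same speed. Whenever an inequality in (1) becomes tight, it freezes all slots of that interval.

Fix $c>0$. The set $\mathcal U=\{t:C(t)<cm\}$ is a union of tight intervals. The slacks in (1) of two overlapping intervals sum to the slacks of their union and intersection. So $\mathcal U$ is a disjoint union of tight intervals, and every admissible $C'$ satisfies

$$\sum_t\min\{C'(t),cm\}\le\sum_{t\in\mathcal U}C(t)+cm(T-|\mathcal U|)=\sum_t\min\{C(t),cm\}.\tag{5}$$

Take $C'$ to be the greedy sequence $C'=\min\{b-Z,cm\}$, where $Z$ is its own battery deficit. By (3) and convexity, the drift of $\Phi_c(Z)$ is at most

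$$C'W_c(Z+C')-cm\,(W_c(Z+C')-1)=cm-(cm-C')W_c(b).$$

The equality holds because $C'<cm$ forces $Z+C'=b$. Summing over $t$ gives $\mathbb E\bar C'\ge m\Lambda(c)$. Since $D=\lambda(C/m)^{1/3}$, the claim follows from (5) and (2). ∎

For $u>1$, let $\theta$ be the positive root of $\theta=1-e^{-\theta u}$.

**Theorem 3.** *Let $u\in(1,b]$ be rational. On feasible linear networks, an efficient scheduler using $u$ times the nominal power has $\mathbb E\bar E\le uE^*$ and*

$$\mathbb E\bar Q_i\le\gamma+e^{-\theta(b-\gamma)}/\theta\qquad\text{for all }i.$$

*Proof.* Draw broadcasts as before, multiply their power by $u$, and set $C=\min\{Q,B\}$. Let $Z=Q+b-B$. Since $H\le u\le b$, both cases of the minimum give

$$Z(t+1)=\lambda+[Z(t)-H(t)]^+,\qquad Q(t+1)=\lambda+[Z(t)-b]^+.$$

Thus $Z-\lambda$ follows Lindley's recursion with increments $\lambda-H$. By convexity and $\mathbb EH\ge u\lambda$,

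$$\mathbb Ee^{\theta(\lambda-H)}\le e^{\theta\lambda}\big(1-\lambda(1-e^{-\theta u})\big)=e^{\theta\lambda}(1-\theta\lambda)\le1.$$

Kingman's martingale bound [18] gives $\Pr(Z(t)-\lambda>x)\le e^{-\theta x}$ for $x\ge0$. Integrating over $x\ge b-\lambda$ completes the proof. ∎

## V. Lower Bounds for Efficient Schedulers

### A. Network Construction

A *label cover* instance consists of a biregular bipartite graph on $\mathcal X\cup\mathcal Y$, an alphabet $\Sigma$, and a map $\pi_{xy}:\Sigma\to\Sigma$ for each edge. A labeling $\sigma$ satisfies the edge $xy$ if $\pi_{xy}(\sigma(x))=\sigma(y)$. We use the following consequence of the PCP and parallel repetition theorems [19], [20], [12].

*For every $\zeta>0$ there is an alphabet for which it is NP-hard to distinguish instances where some labeling satisfies all edges (YES) from instances where every labeling satisfies at most a fraction $\zeta$ (NO).*

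By taking disjoint copies, we may assume that $|\mathcal X|$ is a multiple of any given constant.

Fix integers $k$ and $d$. A *site* is a tuple $v\in\mathcal X^d$, and $n=|\mathcal X|^d$ is the number of sites. A *link* at $y\in\mathcal Y$ is a pair $(v,p)$ such that $v_p$ is adjacent to $y$. The *projection* of $\ell\in\Sigma^d$ along this link is $\pi_{v_py}(\ell_p)$. The network is built as follows.

- There is one AP $(v,\ell)$ for each site $v$ and each $\ell\in\Sigma^d$.
- There is one WD for each choice of a vertex $y$, links $(v^1,p^1),\dots,(v^k,p^k)$ at $y$, and a coloring $\chi:\Sigma\to\{1,\dots,k\}$.
- AP $(v,\ell)$ *covers* this WD if, for some $r$, we have $v^r=v$ and the projection of $\ell$ along link $r$ has color $r$.
- Each AP has nominal power $1$. Its downlink gain is $1$ to the WDs it covers and $0$ to the others.

The network has polynomial size. For a uniformly random WD, $y$ and $\chi$ are uniform, and the links are independent and uniform given $y$. By biregularity, each $v^r$ is a uniform site. In particular, each AP covers at most a fraction $1/n$ of the WDs.

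### B. Comparison with Poisson Charging

A function $F$ on $\mathbb Z_+^J$ has *diminishing returns* if each increment $F(\xi+e_j)-F(\xi)$ is nonnegative and nonincreasing in $\xi$. We write $|\cdot|$ for the $\ell_1$ norm.

**Lemma 2.** *For all positive integers $K,J$ and every $\varepsilon>0$, there are $k,d,\zeta$ with the following properties.*

*(a) In the YES case, some $n$ APs together cover every WD exactly once.*

*(b) In the NO case, take any sequence of $Kn$ APs and any partition of its slots into classes $S_1,\dots,S_J$. Let $\xi_j$ count the slots of $S_j$ whose AP covers a uniformly random WD. Let the $\Pi_j$ be independent Poisson variables with means $\mu_j=|S_j|/n$. Then every $F:\mathbb Z_+^J\to[0,1]$ with diminishing returns satisfies*

$$\mathbb EF(\xi)\le\mathbb EF(\Pi)+\varepsilon.$$

*Proof.* For (a), let $\sigma$ satisfy all edges, and take at each site $v$ the AP with $\ell_p=\sigma(v_p)$ for all $p$. All projections at $y$ equal $\sigma(y)$. Hence a WD is covered precisely by the AP at the site $v^r$ with $r=\chi(\sigma(y))$.

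For (b), let $w(v)\in\mathbb Z_+^J$ count, by class, the slots that use site $v$. Its average over sites is $\mu$, and $|\mu|=K$. Let $L$ be a further constant.

**Step 1: Removing frequently used sites.** Delete all slots whose site is used more than $L$ times. Such sites form a fraction at most $K/L$, so $\xi$ changes with probability at most $kK/L$. The deletion only lowers $\mu$ and $\mathbb EF(\Pi)$. We may now assume $|w(v)|\le L$ and $|\mu|\le K$.

**Step 2: Decoupling the links.** Consider the slots that use site $v^r$. Let $\mathcal L_r$ be the set of projections of their labels along link $r$. Let $Y_r$ count, by class, those slots whose projection has color $r$. Then $\xi\le\sum_rY_r$.

We claim that $\Pr(\mathcal L_1\cap\mathcal L_2\ne\emptyset)\le L^2\zeta$. Define a random labeling, using independent uniform draws.

- For $x\in\mathcal X$, draw a position $p$, a site $v$ with $v_p=x$, and a slot that uses $v$. If its AP is $(v,\ell)$, label $x$ by $\ell_p$.
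- For $y\in\mathcal Y$, draw a link at $y$ and a slot that uses its site. Label $y$ by the resulting projection.

If the drawn site is unused, choose any label. For a random edge $xy$, the two pairs $(v,p)$ are independent uniform links at $y$. If their lists intersect, the edge is satisfied with probability at least $L^{-2}$. This proves the claim.

Let $Y_r'$ be defined like $Y_r$, but with an independent coloring for each link. Given links with pairwise disjoint lists, $(Y_r)$ and $(Y'_r)$ have the same law. Replacing one by the other therefore costs at most $k^2L^2\zeta$. Given $y$, the $Y_r'$ are i.i.d. with mean $\mu(y)/k$, where $\mu(y)=\mathbb E[w(v^1)\mid y]$.

**Step 3: Poisson replacement.** Let $G$ be a translate of $F$, and put $\Delta_j=G(e_j)-G(0)\in[0,1]$. Let $Y$ be a random vector in $\mathbb Z_+^J$ with mean $\alpha$. Let $\Pi^\alpha$ have independent Poisson coordinates with the same mean. Diminishing returns and monotonicity give

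$$\mathbb EG(Y)\le G(0)+\alpha\cdot\Delta,\qquad\mathbb EG(\Pi^\alpha)\ge G(0)+e^{-|\alpha|}\alpha\cdot\Delta.$$

Hence $\mathbb EG(Y)\le\mathbb EG(\Pi^\alpha)+|\alpha|^2$. Given $y$, replace the $Y'_r$ one at a time. Their sum becomes $\Pi^{\mu(y)}$, at a cost of at most $\min\{1,|\mu(y)|^2/k\}\le|\mu(y)|/\sqrt k$. The average cost is at most $K/\sqrt k$.

**Step 4: Equalizing the intensities.** Fix $j$, and put $\varphi_p(x)=\mathbb E[w_j(v)\mid v_p=x]$ for a uniform site $v$. The coordinates of $v$ are independent, so Bessel's inequality gives

$$\sum_p\operatorname{Var}\varphi_p\le\operatorname{Var}w_j\le L\mu_j.$$

Now $\mu_j(y)$ is the average of $\varphi_p(x)$ over positions $p$ and neighbors $x$ of $y$. It has mean $\mu_j$ and, by Jensen's inequality, variance at most $L\mu_j/d$. By Cauchy–Schwarz, $\mathbb E|\mu(y)-\mu|\le\sqrt{JLK/d}$. This bounds the cost of replacing $\Pi^{\mu(y)}$ by $\Pi^\mu$, since their total variation distance is at most $|\mu(y)-\mu|$.

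The total error is at most

$$K/\sqrt k+kK/L+\sqrt{JLK/d}+k^2L^2\zeta.$$

Choose $k$, $L$, $d$ and $\zeta$, in this order, to make each term at most $\varepsilon/4$. ∎

In the YES case, cycling through the APs of part (a) gives every WD one unit exactly every $n$ slots. Each WD can then consume $1/n$ in every slot, with broadcast energy $1$ per slot. We call this the *cyclic schedule*.

We apply part (b) to functions of the following form. The proof is a standard lattice argument.

**Lemma 3.** *Let $\mathcal S$ be a family of subsets of $\{1,\dots,J\}$ closed under union and intersection. Let $U$ be submodular on $\mathcal S$, and let $\omega_j\ge0$. Then*

$$F(\xi)=\min_{S\in\mathcal S}\Big[U(S)+\sum_{j\in S}\omega_j\xi_j\Big]$$

*has diminishing returns.*

*Proof.* Monotonicity is clear. Let $S$ and $S'$ attain the minimum at $\xi+e_i$ and $\xi+e_j$, where $i=j$ is allowed. Use $S\cup S'$ at $\xi$ and $S\cap S'$ at $\xi+e_i+e_j$. Submodularity gives $F(\xi)+F(\xi+e_i+e_j)\le F(\xi+e_i)+F(\xi+e_j)$. ∎

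Each scheduler bound below ends with the same argument. We exhibit a nonnegative, efficiently computable *score* of a run, and constants $a'<a$. Every run on a NO network has score at least $a$. The claimed guarantee would give expected score at most $a'$ on YES networks.

Simulate the scheduler for a polynomial horizon divisible by $Kn$. Reject if it exceeds its time bound or violates a constraint, and otherwise accept if the score is below $(a+a')/2$. This never accepts a NO instance. By Markov's inequality it accepts a YES instance with constant probability, so NP = RP.

### C. Throughput and Energy

**Lemma 4.** *For all $\varepsilon>0$ and $c_1\ge1$, the parameters can be chosen, with $K\ge b$, so that the following holds in the NO case. For every run within nominal power and every $c\in(0,c_1]$, the average of $\min\{nC_i(t),c\}$ over all WDs and any $Kn$ consecutive slots is at most $\Lambda(c)+\varepsilon$.*

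*Proof.* Assign an arbitrary AP to each slot without a broadcast. Split the window into $J=Kg$ blocks of $n/g$ slots, and use the blocks as classes. A WD harvests at most $\xi_j$ in block $j$.

For a set $S$ of blocks, let $\operatorname{seg}(S)=\sum_j[\mathbf 1_S(j)-\mathbf 1_S(j-1)]^+$ count its maximal segments. This function is submodular. Applying (1) to each segment gives

$$\sum_t\min\Big\{C(t),\frac cn\Big\}\le F(\xi):=\min_S\Big[b\operatorname{seg}(S)+\frac cg(J-|S|)+\sum_{j\in S}\xi_j\Big].\tag{6}$$

Here $0\le F\le cK$. By Lemma 3, and Lemma 2 with accuracy $\varepsilon'$, we have $\mathbb EF(\xi)\le\mathbb EF(\Pi)+cK\varepsilon'$.

Realize $\Pi$ as the counts of a rate-one Poisson process on $[0,K]$ in blocks of length $1/g$. Consider a dam whose deficit $Z$ starts at $0$, rises at speed $c$ while below $b$, and drops to $[Z-1]^+$ at each Poisson point. Let $I$ be the time spent at $b$, so that the output is $O=c(K-I)$.

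By the equality case of (3), the generator applied to $\Phi_c$ equals $c-cW_c(b)\mathbf 1\{Z=b\}$. Dynkin's formula gives

$$cK-cW_c(b)\,\mathbb EI=\mathbb E\Phi_c(Z(K))\le bW_c(b).$$

Therefore $\mathbb EO\le K\Lambda(c)+b$.

We next bound $F(\Pi)$ in terms of $O$. Cut $[0,K]$ at the zeros of $Z$. In each piece where $Z$ visits $b$, mark the open interval from the start of the piece to the end of the last visit.

Across a marked interval, $Z$ goes from $0$ to $b$, and every Poisson point lowers it by exactly one. The output there is thus $b$ plus the number of points. Elsewhere the output rate is $c$. Each marked interval has length at least $b/c$, so there are at most $cK$ of them.

Let $S$ consist of the blocks contained in marked intervals. It omits at most length $2/g$ from each, so $F(\Pi)\le O+2c^2K/g$. Dividing (6) by $K$, the average in the lemma is at most

$$\Lambda(c)+b/K+2c_1^2/g+c_1\varepsilon'.$$

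Choose $K$ and $g$ large and $\varepsilon'$ small. ∎

From now on, $\bar D$ and $\bar Q$ without an index are also averaged over the WDs.

**Theorem 4.** *Unless NP = RP, no efficient scheduler serves a fraction $\rho(b)+\delta$ on general networks. This holds for every $\gamma$, with no limit on average energy, and even for static channels and constant arrivals.*

*Proof.* Assume $\rho(b)+\delta\le1$, and take $n\ge\max\{1/\gamma,1/\delta\}$. Set $f_i^{\max}=0$ and $P_i^O=1/n$. Give each WD a single uplink, with rate $\ln(1+P)$, to a private AP whose downlink gains are zero. Let $\lambda_i=1/n-1/(2n^2)\le\ln(1+1/n)$.

In the YES case, the cyclic schedule shows feasibility. The guarantee would then give $\mathbb E[n\bar D]\ge\rho(b)+\delta/2$. In the NO case, $D_i\le C_i\le1/n$, and Lemma 4 with $c=1$ gives $n\bar D\le\rho(b)+\delta/4$. Use the score $1-n\bar D$. ∎

Theorems 1 and 4 match as $\gamma\to0$.

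**Corollary 1.** *On general networks, $E^*$ is NP-hard to approximate within any constant factor, even if the load can be increased by a fixed factor without losing feasibility.*

*Proof.* Take $\delta$ with $\rho(b)+3\delta<1$. Use the same network with $\lambda_i=(\rho(b)+2\delta)/n$, and with $\eta$ so small that the servers spend at most $1$ per slot. Add an AP whose full broadcast costs $E_0$ and gives $1/n$ to every WD. For large $n$, this AP alone supports the load $(\rho(b)+3\delta)/n$.

In the YES case, $E^*\le2$. In the NO case, the new AP adds only its delivered energy to the right side of (6). Lemma 4 with $\varepsilon=\delta$ gives $n\bar D\le\rho(b)+\delta+\bar E/E_0$. Stability thus requires $E^*\ge\delta E_0$, and $E_0$ is arbitrary. ∎

The next result needs neither private receivers nor a limit on consumption.

**Theorem 5.** *Unless NP = RP, no efficient scheduler serves a fraction $\rho_L(b)+\delta$ on local networks, even with no limit on average energy.*

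*Proof.* Set $\kappa_i=1/n$, $\phi_i=1$ and $A_i(t)=1$, so that $D_i=(nC_i)^{1/3}$. The cyclic schedule makes the YES network feasible.

Each AP covers at most a fraction $1/n$ of the WDs. By (1), the average of $nC_i(t)$ over the WDs and a window is at most $1+b/K\le2$. In particular, $\bar D\le2$.

In the NO case, apply (2). Bound the average of $\min\{nC_i(t),c\}$ by $c$ for $c<c_0$, by Lemma 4 for $c_0\le c\le c_1$, and by $2$ for $c>c_1$. This gives

$$\bar D\le\rho_L(b)+\tfrac23c_0^{1/3}+\tfrac13\varepsilon c_0^{-2/3}+\tfrac23c_1^{-2/3}.$$

Choose $c_0$, $c_1$ and then $\varepsilon$ so that this is at most $\rho_L(b)+\delta/2$. Use the score $2-\bar D$. ∎

### D. Latency

**Theorem 6.** *Let $u>1$ and $q=e^{-\theta b}/\theta$. Unless NP = RP, no efficient scheduler guarantees both $\mathbb E\bar E\le uE^*$ and $\mathbb E\bar Q\le q-\delta$ on feasible linear networks. This holds with unlimited broadcast power, and even on networks where a schedule of energy $E^*$ serves every bit in the slot after its arrival.*

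*Proof.* Set $\lambda_i=1/n\le\gamma$. In the YES case, the cyclic schedule serves every bit in the next slot with energy $1$. This energy is optimal, because each AP covers at most a fraction $1/n$ of the WDs.

Consider any run in the NO case. Truncating harvests at $b$ does not change the batteries. Let $\hat E(t)$ be $\min\{E(t),b\}$ rounded up to a multiple of $1/g$.

For $t\ge Kn$, split the preceding $Kn$ slots into $Kg$ equal blocks. Let $X_j$ be the sum of $\hat E$ over the slots of the last $j$ blocks whose AP covers the WD. These blocks bring $j/g$ arrivals, and by (1) they allow at most $b+X_j$ service. Hence

$$Q_i(t)\ge G:=\max_{1\le j\le Kg}\,[\,j/g-b-X_j\,]^+.\tag{7}$$

Classify the slots by block and by the value of $\hat E$, so that $J=Kg(\lceil bg\rceil+1)$. Then $-G$ has the form of Lemma 3 with $\mathcal S$ a chain, on which every set function is submodular. Since $0\le G\le K$, Lemma 2 applies to $1-G/K$ and yields

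$$\frac1N\sum_iQ_i(t)\ge\Psi\big(\hat E(t-1),\dots,\hat E(t-Kn)\big)-K\varepsilon.\tag{8}$$

Here $\Psi(x_1,\dots,x_{Kn})$ is the mean of $G$ when slot $t-\tau$ contributes $x_\tau$ times an independent Poisson variable of mean $1/n$. The function $\Psi$ is convex and nonincreasing.

Read time indices modulo $T$. Then (8) can fail only in the first $Kn$ slots, and by at most $K$ in each. Averaging over $t$ and using Jensen's inequality gives

$$\bar Q\ge\psi(\bar E+1/g)-K\varepsilon-K^2n/T,\qquad\psi(x)=\mathbb E\max_{1\le j\le Kg}[\,j/g-b-x\Pi(j/g)\,]^+,$$

where $\Pi(\cdot)$ is a rate-one Poisson process. The function $\psi$ does not depend on $n$.

The process $s-u\Pi(s)$ has no upward jumps and tends to $-\infty$, and $e^{\theta(s-u\Pi(s))}$ is a martingale. By optional stopping, its supremum is exponential with rate $\theta$. Fatou's lemma gives

$$\liminf_{K,g\to\infty}\psi(u+1/g)\ge\mathbb E\Big[\sup_{s\ge0}(s-u\Pi(s))-b\Big]^+=q.$$

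Fix $K$ and $g$ with $\psi(u+1/g)\ge q-\delta/4$, and let $-\nu\le0$ be a subgradient of $\psi$ at that point. For small $\varepsilon$ and large $T/n$, every run satisfies

$$\bar Q+\nu\bar E\ge q+\nu u-\delta/2.$$

In the YES case, the guarantee would bound the mean of this score by $q+\nu u-\delta$. ∎

The same backlog bound holds for the Shannon rate $D_i=\ln(1+C_i)$. Taking $\lambda_i=1/n-1/(2n^2)$ keeps the cyclic schedule sufficient and lowers (7) by at most $K/(2n)$.

For $u\le b$, Theorems 3 and 6 match as $\gamma\to0$. The optimal curve is

$$u=\frac{-\ln(1-\theta)}{\theta},\qquad q=\frac{e^{-\theta b}}{\theta}.$$

For fixed $b>1$ and $u=1+1/V$, we get $\theta\sim2/V$ and $q\sim V/2$ as $V\to\infty$. The hard networks grow with $V$, so this excludes a per-WD bound of $\mathcal O(\log^2V)$ only when its constant is independent of the network.

## VI. Numerical Results

The values below are evaluations of the formulas, not simulations.

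| Battery $b$ | $W(b)$ | Threshold $\rho(b)$ |
|---|---|---|
| 1 | $e$ | 0.632 |
| 2 | $e^2-e$ | 0.786 |
| 3 | $e^3-2e^2+e/2$ | 0.850 |

The equation $W(z)=1+\int_{z-1}^zW$ identifies $W(b)$ as the mean number of uniform $[0,1]$ variables whose sum first exceeds $b$. Wald's identity gives $2b<W(b)\le2b+2$. The unavoidable loss is therefore about $1/(2b)$, which matters most for devices with little storage.

For local networks with $b=1$, substituting $s=1/c$ gives

$$\rho_L(1)=\frac29\int_0^\infty(1-e^{-s})s^{-4/3}\,ds=\Gamma(5/3)\approx0.903.$$

For linear networks with $b=2$, excess energies of about $38.6\%$, $11.6\%$ and $1.01\%$ force backlogs of about $0.74$, $3.35$ and $48$. On the hard networks, a backlog $q$ corresponds to a delay of $qn$ slots, while the optimal schedule has a delay of one slot.

## VII. Conclusion

This paper showed that, unless NP = RP, finite batteries separate efficient WPMEC schedulers from optimal ones. Independent random AP selection attains the best possible guarantee for local networks, and approaches it for general and linear networks as $\gamma\to0$. Two questions remain open. For general networks with fixed $\gamma$, the optimal loss is known only to lie between $1/W(b)$ and $(1+2\gamma)/W(b-\gamma)$. Also, our hard networks use arbitrary coverage patterns, so better guarantees may be possible under planar path loss.
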